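\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tp}{\mathsf T}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Degree Cutoff for Fourth-Moment Strong Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to first order, how fast the degree of the test polynomial may
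grow in strong convergence. Fix $D\ge2$ and consider $D$ Hermitian
$n\times n$ matrices built from i.i.d.\ centered unordered-pair atoms
$\xi\in\C^D$. The coordinates of an atom are orthonormal but may be
dependent, and its law is invariant under endpoint reversal. We assume
$t^4\Prob\{|\xi|>t\}\to0$, and a second moment on the diagonal. For
deterministic polynomials of degree at most $(4-\varepsilon)\log_Dn$, with
matrix coefficients of size $n^{o(1)}$, the ratio of the operator norm to the
free semicircular norm tends to one in probability. For every such ensemble,
an explicit scalar polynomial of degree $4\log_Dn+O(\log\log n)$ makes this
ratio diverge. The cutoff is thus the same for Gaussian entries and at the
fourth-moment threshold. Once the companion $\operatorname{diag}(i/n)$ is
adjoined, no growing degree or separable rank is admissible for all laws with
finite fourth moment.
\end{abstract}

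\noindent\textit{2020 Mathematics Subject Classification.} 60B20, 46L54.

\noindent\textit{Keywords.} Strong convergence; growing degree; fourth moment;
transpose correlation; Wick polynomials.

\section{Introduction}

A strong convergence theorem treats one polynomial at a time: the polynomial
is chosen first, and the matrix size $n$ then tends to infinity. Xiang and
Zhang \cite{XZ} prove such a theorem under a fourth moment for matrices built
from independent unordered-pair atoms. They allow correlations among colors
and between a matrix and its transpose, as well as deterministic companions.
Their tests have fixed degree, and their profiles have fixed separable rank.
We ask how far these restrictions can be relaxed.

Their argument gives no indication of the answer. Truncation at four moments
leaves an error whose norm tends to zero at no prescribed rate, whereas a
polynomial of degree $k$ in several variables can amplify an error
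exponentially in $k$. One might therefore expect that four moments allow no
prescribed growth of the degree. We show that this is so in the presence of a
diagonal companion. Without companions, four moments allow the same growth, to
first order, as Gaussian entries.

\subsection*{Main contribution}

Consider the model of \cite{XZ} with one endpoint type and no companions,
written in $D\ge2$ orthonormal self-adjoint coordinates. We prove that strong
convergence in probability has a cutoff at degree
\[
 \frac{4\log n}{\log D}.
\]
Below $(4-\varepsilon)\log_Dn$, every deterministic sequence of polynomials
with coefficients of size $n^{o(1)}$ has asymptotically its free norm and its
free trace (Theorem~\ref{thm:below}). At degree
$4\log_Dn+O(\log\log n)$, a sum of palindromic Wick words has a normalized
trace much larger than its free norm, with probability tending to one
(Theorem~\ref{thm:above}). This counterexample is scalar and works for every
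admissible law.

The law enters the cutoff only through $D$. When the diagonal vanishes and
literal transposes are adjoined, $D$ is the rank of the real covariance of the
pair atom. The sizes of the correlations play no role. The tail condition we
use is weaker than a finite fourth moment, and is necessary already in degree
one.

Theorem~\ref{thm:profile} concerns the companion
$T_n=\operatorname{diag}(i/n)$ used for profiles in \cite{XZ}. Given any
$k_n\to\infty$, there is a law with finite fourth moment for which
convergence fails along a subsequence, on profiles of degree and separable
rank at most $k_n$.

\subsection*{Relation to previous work}

Strong convergence for fixed polynomials goes back to Haagerup and
Thorbj{\o}rnsen \cite{HT} and Schultz \cite{Sch} for Gaussian matrices. It was
extended to four moments by Anderson \cite{And}, Belinschi and Capitaine
\cite{BC}, and Xiang and Zhang \cite{XZ}; the last work relies on the
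universality theory of \cite{BvH}.

The closest quantitative results are those of Bordenave and Collins
\cite{BoC}, Magee and de la Salle \cite{MS}, and Chen, Garza-Vargas, Tropp and
van Handel \cite{CGTvH,CGvH}, for Gaussian, Haar and permutation matrices.
They treat very large matrix coefficients, with constants that depend on the
degree. Tracking those constants permits some growth of the degree, but does
not locate a threshold. Section~\ref{sec:scope} shows that the constant in
\cite[Theorem~1.1]{CGvH} must be exponentially small in the degree. We know of
no earlier determination of the cutoff, even for independent GUE matrices.

Several of our tools are borrowed. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti
and Wang \cite{BKNPW} bound Gaussian matrices by letting them act on the low
levels of a Fock space and splitting them into creation and annihilation
parts. Shlyakhtenko \cite{Shl} obtains strong convergence for matrices of
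$q$-creation operators from limiting Cuntz relations. Correcting approximate
Cuntz relations by polar decomposition is familiar from \cite{JSW}. The free
estimates in Lemma~\ref{lem:free} are versions of inequalities of Haagerup,
Bo\.zejko and Buchholz \cite{Haa,Boz,Buc}; related row and column estimates and
power arguments appear in \cite{BoC,MS}. Our tail condition, and the separation
of a sparse set of large entries, follow Lee and Yin \cite{LY}. The resampling
identity in Section~\ref{sec:above} is in the spirit of Stein's method
\cite{Cha}. What is new here is the stability inequality with exponent
$D^{k/4}$, a realization accurate to $n^{-1+\eta}$ at the fourth-moment
threshold, and the matching counterexample.

\subsection*{Proof strategy}

The proof has three stages. First, we show that a perturbation of size
$\delta$ of a free semicircular family is harmless to polynomials of degree
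$k$ as long as $\delta D^{k/4}$ is small. Much larger perturbations are also
harmless if they live near the vacuum of the Fock space.

Second, we let the random matrices act on their Hoeffding decomposition. They
become free semicircular operators up to an error $\delta$ close to $1/n$ and
a perturbation near the vacuum. The latter absorbs the large entries and the
higher moments of the law. The condition $D^{k/4}\ll n$ gives the convergence
theorem.

Third, we show that this loss really occurs. The traces of the $D^m$ Wick
words $u1111\bar u$, $|u|=m$, share a fluctuation of order one, carried by the
four-cycles of the first matrix. Their traces therefore add coherently,
whereas the words are orthogonal in the free limit.

Section~\ref{sec:model} states the results, and Section~\ref{sec:det} contains
the deterministic estimates. Section~\ref{sec:real} constructs the
realization. Sections~\ref{sec:below} and~\ref{sec:above} treat the two sides
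of the cutoff. Section~\ref{sec:profile} treats profiles, and
Section~\ref{sec:scope} records consequences and limitations.

\section{The model and main results}\label{sec:model}

\subsection{Unordered-pair atoms}

Fix $D\ge2$. Let $\xi\in\C^D$ and $\zeta\in\R^D$ be centered random vectors,
with laws independent of $n$, such that
\begin{equation}\label{eq:model}
 \E\xi\xi^*=I_D,\qquad \bar\xi\overset{\rm law}=\xi,\qquad
 \lim_{t\to\infty}t^4\Prob\{|\xi|>t\}=0,\qquad \E|\zeta|^2<\infty.
\end{equation}
Take independent copies $\xi_{ij}$, $i<j$, and $\zeta_i$, and define the
Hermitian matrices $H=(H_1,\dots,H_D)$ by
\[
 H_\alpha(i,j)=\overline{H_\alpha(j,i)}=n^{-1/2}\xi_{ij}^\alpha\quad(i<j),
 \qquad H_\alpha(i,i)=n^{-1/2}\zeta_i^\alpha.
\]
The pseudocovariance $\E\xi\xi^\tp$ is not prescribed, and the coupling
between different sizes is arbitrary.

To compare with \cite{XZ}, take a tuple $(X_\kappa)$ from their model with one
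type and zero diagonal. Endpoint reversal conjugates the entries of its
self-adjoint coordinates, so these entries have a real covariance matrix. A
real change of coordinates gives \eqref{eq:model} and preserves degrees, with
$D$ the dimension of the span of the $X_\kappa$ and $X_\kappa^*$. If the
transposes are adjoined, the $(1,2)$ entries of this span are all complex
linear combinations of the real coordinates of the pair atom. Then $D$ is the
rank of its real covariance. For example, $D=2$ for one real i.i.d.\ matrix,
and also for a GUE matrix together with its transpose.

\subsection{Wick polynomials and the free limit}

For a word $w$ in $[D]=\{1,\dots,D\}$, write $|w|$ for its length and $\bar w$
for its reversal. For a tuple $T$, put $T_w=T_{w_1}\cdots T_{w_{|w|}}$. Let
$L_\alpha$ be the left creation operators on the full Fock space over $\C^D$,
with vacuum $\Omega$ and vacuum state $\tau$. Then $s_\alpha=L_\alpha+L_\alpha^*$
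is a free standard semicircular family.

The Wick polynomials $U_w$ are defined by
\begin{equation}\label{eq:gen}
 \sum_wU_w(x)z_w=\Bigl(1-\sum_\alpha x_\alpha z_\alpha+\sum_\alpha z_\alpha^2\Bigr)^{-1},
\end{equation}
where the formal variables $z_\alpha$ commute with $x$ but not with each other.
The polynomial $U_w$ equals $x_w$ plus terms of lower degree, so these
polynomials form a basis. Also $U_w^*=U_{\bar w}$. We write $\tr$ for the
normalized trace and $\Tr$ for the unnormalized one.

\subsection{Main theorems}

\begin{theorem}[Convergence below the cutoff]\label{thm:below}
Assume \eqref{eq:model} and fix $\varepsilon\in(0,1)$. Let $P_n\ne0$ be
deterministic noncommutative polynomials with coefficients in $M_{q_n}(\C)$,
where
\[
 \deg P_n\le(4-\varepsilon)\log_Dn,\qquad \log q_n=o(\log n).
\]
Then, in probability,
\[
 \frac{\norm{P_n(H)}}{\norm{P_n(s)}}\longrightarrow1,\qquad
 \frac{\tr P_n(H)-(\tr\otimes\tau)P_n(s)}{\norm{P_n(s)}}\longrightarrow0.
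\]
\end{theorem}

\begin{theorem}[Failure above the cutoff]\label{thm:above}
Assume \eqref{eq:model}. The self-adjoint scalar polynomial
\[
 \mathcal P_m=\sum_{u\in[D]^m}U_{u1111\bar u}
\]
has degree $2m+4$ and satisfies $\tau(\mathcal P_m(s))=0$ and
$\norm{\mathcal P_m(s)}\le(2m+5)D^{m/2}$. If $m=m_n=O(\log n)$ and $t_n\to0$,
then
\begin{equation}\label{eq:above}
 \Prob\bigl\{|\tr\mathcal P_m(H)|\le t_nD^m/n\bigr\}\longrightarrow0.
\end{equation}
In particular, if $m=O(\log n)$ and $2m-4\log_Dn-4\log_D\log n\to\infty$, then
$\norm{\mathcal P_m(H)}/\norm{\mathcal P_m(s)}\to\infty$ in probability.
\end{theorem}

For the last result, let $T_n=\operatorname{diag}(1/n,\dots,n/n)$. Let
$\mathbf t$ be uniformly distributed on $[0,1]$ and free from $s_1$.

\begin{theorem}[No prescribed growth for profiles]\label{thm:profile}
For every sequence $k_n\to\infty$, there are a symmetric real law with variance
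one and finite fourth moment, a subsequence $(n_j)$, and polynomials
\[
 Q_j(t,x)=\sum_{a=1}^{r_j}f_{j,a}(t)\,x\,f_{j,a}(t),\qquad
 \max(r_j,\deg Q_j)\le k_{n_j},
\]
with the following property. If $W_n$ is the normalized Wigner matrix with
this law and zero diagonal, then $\norm{Q_j(\mathbf t,s_1)}\to0$, whereas
$\norm{Q_j(T_{n_j},W_{n_j})}\to\infty$ in probability.
\end{theorem}

\section{Wick expansions and deterministic stability}\label{sec:det}

Constants in this section depend only on $D$.

\subsection{Row and column estimates}

For a finite family of operators, put
$\row(T)=\norm{\sum_uT_uT_u^*}^{1/2}$ and
$\col(T)=\norm{\sum_uT_u^*T_u}^{1/2}$. Both are submultiplicative when one
forms the family of all products $T_uT'_v$, and both are at most
$(\sum_u\norm{T_u}^2)^{1/2}$. For matrices $a_{u,v}$, factorization through
the block matrix $[a_{u,v}]$ gives
\begin{equation}\label{eq:rc}
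 \Bigl\lVert\sum_{u,v}a_{u,v}\otimes T_uT'_v\Bigr\rVert
 \le\row(T)\,\norm{[a_{u,v}]}\,\col(T').
\end{equation}
A \emph{row isometry} is a tuple with $S_\alpha^*S_\beta=\one_{\alpha=\beta}$.
We write $\Pi_j=1-\sum_{|u|=j}S_uS_u^*$; these are projections and
$\Pi_1\le\Pi_2$.

\begin{lemma}\label{lem:normal}
Let $S$ be a row isometry, let $G^\circ_\alpha=\Pi_1G^\circ_\alpha\Pi_1$, and
put $X^\circ_\alpha=S_\alpha+S_\alpha^*+G^\circ_\alpha$. Then
\begin{equation}\label{eq:normal}
 U_w(X^\circ)=\sum_{w=ugv}S_uG^\circ_gS_{\bar v}^*.
\end{equation}
\end{lemma}

\begin{proof}
Abbreviate $Tz=\sum_\alpha T_\alpha z_\alpha$. Since
$S_\alpha^*G^\circ_\beta=0$ and $G^\circ_\alpha S_\beta=0$,
\[
 (1-S^*z)(1-G^\circ z)(1-Sz)=1-X^\circ z+\sum_\alpha z_\alpha^2.
\]
Invert this identity and compare coefficients with \eqref{eq:gen}.
\end{proof}

In particular, $U_w(s)=\sum_{w=uv}L_uL_{\bar v}^*$, so $U_w(s)\Omega=L_w\Omega$.
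Thus the $U_w(s)$ are orthonormal in $L^2(\tau)$, and a polynomial is
determined by its action on $\Omega$. Applying $U_u(s)$ to $L_v\Omega$ yields
the product formula
\begin{equation}\label{eq:product}
 U_uU_v=\sum_{u=u'c,\ v=\bar cv'}U_{u'v'}.
\end{equation}

\begin{lemma}\label{lem:free}
Let $P=\sum_{|w|\le k}a_w\otimes U_w$ have matrix coefficients.
\begin{enumerate}
\item[(i)] For all $i,j$, $\norm{[a_{uv}]_{|u|=i,|v|=j}}\le2\norm{P(s)}$.
\item[(ii)] $\norm{P(s)}\le(k+1)^{3/2}(\sum_w\Tr a_w^*a_w)^{1/2}$. If only
words of length $k$ occur, $(k+1)^{3/2}$ may be replaced by $k+1$.
\item[(iii)] If the $G^\circ_\alpha$ in Lemma~\ref{lem:normal} are self-adjoint
and $\sum_\alpha\norm{G^\circ_\alpha}^2\le1$, then
$\norm{P(X^\circ)}\le\norm{P(s)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_{i,j}$ be the block of $P(s)$ from Fock level $j$ to level $i$. The
matrix in (i) is, up to a permutation of its columns,
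$P_{i,j}-P_{i-1,j-1}\otimes I_D$. The second term is absent if $i=0$ or $j=0$.
This proves (i).

For fixed lengths, the families $(S_u)$ and $(G^\circ_g)$ have row norm at most
one, and $(S_{\bar v}^*)$ has column norm at most one. For $s$ itself, a word
of length $j$ has $j+1$ splittings. Apply \eqref{eq:rc} to each and bound the
block matrix by its Hilbert--Schmidt norm. Cauchy--Schwarz over $j$ gives (ii).

In the same way, \eqref{eq:normal}, \eqref{eq:rc} and (i) give
$\norm{P(X^\circ)}\le2(k+1)^3\norm{P(s)}$. Apply this to $(P^*P)^p$, take
$2p$-th roots, and let $p\to\infty$ to obtain (iii).
\end{proof}

\subsection{The stability inequality}

For any tuples $X$ and $\Delta$, expanding the inverse in \eqref{eq:gen} gives
\begin{equation}\label{eq:expand}
 U_w(X+\Delta)=\sum_{r\ge0}\ \sum_{w=u_0\alpha_1u_1\cdots\alpha_ru_r}
 U_{u_0}(X)\Delta_{\alpha_1}U_{u_1}(X)\cdots\Delta_{\alpha_r}U_{u_r}(X).
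\end{equation}

\begin{proposition}\label{prop:stable}
Let $S$ be a row isometry, and let $G_\alpha,R_\alpha$ be self-adjoint. Suppose
that, for all indices,
\begin{equation}\label{eq:hyp}
 \sum_\alpha\norm{G_\alpha}^2\le1,\quad
 \norm{G_\alpha S_\beta}\le\delta^{1/2},\quad
 \norm{S_\alpha^*G_\gamma S_\beta S_\lambda}\le\delta,\quad
 \norm{R_\alpha}\le\delta.
\end{equation}
Put $X_\alpha=S_\alpha+S_\alpha^*+G_\alpha+R_\alpha$ and
$X^\circ_\alpha=S_\alpha+S_\alpha^*+\Pi_1G_\alpha\Pi_1$.
\begin{enumerate}
\item[(i)] If $\delta\le c(k+1)^{-4}$ and $|w|\le k$, then
$\norm{U_w(X)-U_w(X^\circ)}\le C(k+1)^3\delta^{1/2}$.
\item[(ii)] If $\theta:=\delta D^{k/4}\le c(k+1)^{-4}$, then every
matrix-valued $P$ of degree at most $k$ satisfies
\[
 \norm{P(X)-P(X^\circ)}\le C(k+1)^5\theta^{1/2}\norm{P(s)}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Delta=X-X^\circ$. Since $\norm{G_\alpha(1-\Pi_1)}\le C\delta^{1/2}$, we
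have $\norm{\Delta_\alpha}\le C\delta^{1/2}$. By Lemma~\ref{lem:free},
$\norm{U_u(X^\circ)}\le k+1$ for $|u|\le k$. The terms of order $r$ in
\eqref{eq:expand} thus have total norm at most
$k^r(k+1)^{r+1}(C\delta^{1/2})^r$, which proves (i).

For (ii), put $\Pi=\Pi_2$ and write
\[
 \Delta_\alpha=(1-\Pi)\Delta_\alpha(1-\Pi)+\Pi\Delta_\alpha
 +(1-\Pi)\Delta_\alpha\Pi.
\]
Call these three errors \emph{small}, \emph{left} and \emph{right}. The small
error has norm at most $C\delta$, by \eqref{eq:hyp} and $\Pi_1(1-\Pi)=0$.

For $j\le k$, the family $(U_u(X^\circ))_{|u|=j}$ has row and column norms at
most $(k+1)D^{j/2}$. An adjacent projection removes the exponential factor:
\begin{equation}\label{eq:free-seg}
 \row\bigl((U_u(X^\circ)\Pi)_{|u|=j}\bigr)\le C(k+1),\qquad
 \col\bigl((\Pi U_u(X^\circ))_{|u|=j}\bigr)\le C(k+1).
\end{equation}
Indeed, $S_{\bar v}^*\Pi=0$ for $|v|\ge2$. Only $2(k+1)$ choices of lengths
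survive in \eqref{eq:normal}, and each has row norm at most $\sqrt D$. The
column bound follows by taking adjoints.

Now expand $P(X)$ around $X^\circ$ by \eqref{eq:expand}. Fix $r\ge1$, the
lengths of the segments $u_0,\dots,u_r$, and the kind of each error. There are
at most $(k+1)(3k)^r$ such choices. We sum over all letters at once.

Choose one segment as a \emph{pivot}, and expand it by \eqref{eq:normal}, with
at most $(k+1)^2$ choices of lengths. Apply \eqref{eq:rc} with the cut between
$S_uG^\circ_g$ and $S_{\bar v}^*$. Factors to the left of the cut are estimated
in row norm, and factors to its right in column norm. The coefficient matrix
has norm at most $2\norm{P(s)}$ by Lemma~\ref{lem:free}(i).

Call a segment \emph{free} if it lies left of the pivot and is followed by a
left error, or lies right of the pivot and is preceded by a right error. To
such a segment \eqref{eq:free-seg} applies. The sum under consideration is
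therefore at most
\[
 2(k+1)^2\bigl(C(k+1)\bigr)^r\,\varpi\,\norm{P(s)},\qquad
 \varpi=\delta^{(r+r_0)/2}D^{j_*/2}.
\]
Here $r_0$ counts the small errors, and $j_*$ is the total length of the
segments that are neither free nor the pivot. We claim that some pivot gives
$\varpi\le\theta^{r/2}$.

Taking the longest segment gives $j_*\le kr/(r+1)$. This suffices in three
cases:
\[
 \begin{array}{ll}
 r\ge3:&\varpi\le\delta^{r/2}D^{kr/8}=\theta^{r/2},\\
 r=2,\ r_0\ge1:&\varpi\le\delta^{3/2}D^{k/3}\le\theta^{3/2},\\
 r=1,\ r_0=1:&\varpi\le\delta D^{k/4}=\theta.
 \end{array}
\]
It remains to treat $r\le2$ with no small error. If all left errors precede
all right errors, take the pivot between the two groups; then $j_*=0$.
Otherwise $r=2$ and the order is right, left. Take the longer of $u_0$ and
$u_2$ as pivot. Then $u_1$ is free and $j_*\le k/2$, so $\varpi\le\theta$.

This proves the claim. The total is at most
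$2(k+1)^3\sum_{r\ge1}(C(k+1)^2\theta^{1/2})^r\norm{P(s)}$, which gives (ii).
\end{proof}

\section{A free realization at the fourth-moment threshold}\label{sec:real}

Fix $\eta\in(0,1/100]$ and set
\[
 \ell=\lfloor n^{\eta/2}\rfloor,\qquad
 \delta_0=n^{-1+11\eta/2},\qquad \delta=n^{-1+6\eta}.
\]
From now on, constants may depend on the laws and on the fixed parameters. The
notation $\lesssim$ hides a constant times a fixed power of $\log n$, and $n$
is assumed large.

\subsection{Conditioning on the large atoms}

A \emph{site} is a set $e=\{i,j\}$, with $i=j$ allowed. Call it \emph{large} if
its atom has norm greater than $n^{1/2-\eta}$. This has probability
$O(n^{-2+4\eta})$ off the diagonal and $O(n^{-1+2\eta})$ on it. Let $\Lambda$
be the set of large sites, and $J$ the set of their endpoints.

We have $\E|\Lambda|=O(n^{4\eta})$, and the expected number of intersecting
pairs of large sites is $O(n^{-1+8\eta})$. By \eqref{eq:model} and a union
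bound, the largest atom is $o(\sqrt n)$ in probability. Hence there is a
deterministic $\epsilon_n\to0$ such that, with probability tending to one,
\begin{equation}\label{eq:good}
 |J|\le n^{5\eta},\quad\text{the large sites are disjoint},\quad
 \text{all atoms have norm at most }\epsilon_n\sqrt n.
\end{equation}
Through Section~\ref{sec:above}, we condition on $\Lambda$ and on the atoms at
its sites, assuming \eqref{eq:good}. All estimates are uniform in these data.
The other atoms remain independent. Write
\[
 H_\alpha=F_\alpha+R^0_\alpha+Y_\alpha,\qquad
 Y_\alpha=\sum_{e\notin\Lambda}Y_{\alpha,e}.
\]
Here $F_\alpha$ contains the entries at large sites, $R^0_\alpha$ is the
conditional mean of the other entries, and $Y_{\alpha,e}$ is the centered
contribution of the site $e$. Denote the entries of $Y_\alpha$ by
$y_{ij}^\alpha$. Sums over sites will omit $\Lambda$.

The matrix $F_\alpha$ is supported on $J\times J$ and has norm at most
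$\epsilon_n$. Integrating the tails in \eqref{eq:model} shows that the
truncated atoms have mean $O(n^{-3/2+3\eta})$ off the diagonal and
$O(n^{-1/2+\eta})$ on it. Therefore $\norm{R^0_\alpha}=O(n^{-1+3\eta})$. All
entries satisfy $|y_{ij}|\le2n^{-\eta}$ and $\E|y_{ij}|^2\le C/n$. For
$i\ne j$ and $\{i,j\}\notin\Lambda$, the same integration gives
\begin{equation}\label{eq:mom}
 \begin{gathered}
 n\E y_{ij}^\alpha y_{ji}^\beta=\one_{\alpha=\beta}+O(n^{-1+2\eta}),\qquad
 n\E y_{ij}^\alpha y_{ij}^\beta=\E\xi^\alpha\xi^\beta+O(n^{-1+2\eta}),\\
 \E|y_{ij}|^3\le Cn^{-3/2},\qquad \E|y_{ij}|^4\lesssim n^{-2}.
 \end{gathered}
\end{equation}
The numbers $\E\xi^\alpha\xi^\beta$ are real, by conjugation invariance.

\subsection{Creation operators on the Hoeffding decomposition}

Let $K$ be the space of square-integrable $\C^n$-valued functions of the
remaining atoms. Let $\E_e$ average over the atom at $e$. Then
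$K=\bigoplus_IK_I$, where $I$ runs over sets of sites, and $K_I$ consists of
the functions of the atoms in $I$ that are centered in each of them. We call
$|I|$ the \emph{level}, and write $K_{<\ell}$ and $K_{\le\ell}$ for the
corresponding sums. The constant coordinate vectors $\chi_1,\dots,\chi_n$ span
level zero.

Random matrices act on $K$ by multiplication. Since $Y_{\alpha,e}$ is centered,
\[
 Y_\alpha=A_\alpha+A_\alpha^*+\sum_eN_{\alpha,e},\qquad
 A_\alpha=\sum_eY_{\alpha,e}\E_e,\qquad
 N_{\alpha,e}=(1-\E_e)Y_{\alpha,e}(1-\E_e).
\]
The operator $A_\alpha$ raises the level by one. The operator
$G_\alpha=F_\alpha+\sum_eN_{\alpha,e}$ preserves each $K_I$, and only the sites
$e\in I$ contribute there. Thus, on $K_{\le\ell}$,
\begin{equation}\label{eq:Gsmall}
 \norm{G_\alpha}\le\epsilon_n+2\ell n^{-\eta}=o(1).
\end{equation}

\begin{lemma}\label{lem:relations}
For inputs whose images under the creation operators stay in $K_{\le\ell}$,
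\[
 \norm{A_\alpha^*A_\beta-\one_{\alpha=\beta}}\lesssim\delta_0,\qquad
 \norm{G_\gamma A_\beta}\lesssim\delta_0^{1/2},\qquad
 \norm{A_\alpha^*G_\gamma A_\beta A_\lambda}\lesssim\delta_0.
\]
For a deterministic $n\times n$ matrix $M$, we also have
$\norm{MA_\beta}\le C(\ell/n)^{1/2}\norm M_\HS$.
\end{lemma}

\begin{proof}
If $h\in K_I$ and $e\notin I$, then $Y_{\beta,e}$ is independent of $h$. The
product $Y_{\alpha,e}Y_{\beta,e}$ is diagonal and supported on $e$. The moment
bounds therefore give
\begin{equation}\label{eq:basic}
 \sum_{e\notin I}\norm{MY_{\beta,e}h}^2\le\frac Cn\norm M_\HS^2\norm h^2,
 \qquad
 \sum_{e\notin I}\norm{Y_{\alpha,e}Y_{\beta,e}h}^2\lesssim\frac1n\norm h^2.
\end{equation}
For $h=\sum_Ih_I\in K_{<\ell}$ and $e\in I$, put
$h^\beta_{I,e}=Y_{\beta,e}h_{I\setminus e}\in K_I$. The $K_I$ component of
$A_\beta h$ is $\sum_{e\in I}h^\beta_{I,e}$, a sum of at most $\ell$ terms.
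Cauchy--Schwarz and \eqref{eq:basic} prove the bound on $MA_\beta$.

Let $\Phi_I$ be the coordinate projection of $\C^n$ onto $J$ and the endpoints
of the sites in $I$. Its rank is at most $2n^{5\eta}$ when $|I|\le\ell$. Define
\[
 x_{I,e}(h)=\sum_\beta\Bigl(\norm{\Phi_{I\setminus e}h^\beta_{I,e}}
 +\sum_\gamma\norm{Y_{\gamma,e}h^\beta_{I,e}}\Bigr).
\]
By \eqref{eq:basic} and Cauchy--Schwarz,
\begin{equation}\label{eq:x}
 \sum_I\Bigl(\sum_{e\in I}x_{I,e}(h)\Bigr)^2\lesssim\delta_0\norm h^2.
\end{equation}
For $I'\subseteq I$, the operator
$G_\gamma^{I'}=F_\gamma+\sum_{f\in I'}N_{\gamma,f}$ on $K_I$ is a contraction
and equals $\Phi_{I'}G_\gamma^{I'}\Phi_{I'}$. Splitting
$G_\gamma=G_\gamma^{I\setminus e}+N_{\gamma,e}$ gives
$\norm{G_\gamma h^\beta_{I,e}}\le x_{I,e}(h)$. With \eqref{eq:x}, this proves the
bound on $G_\gamma A_\beta$.

Next, expand
\[
 \ip{A_\alpha g}{A_\beta h}=\sum_I\sum_{e,f\in I}
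 \ip{g^\alpha_{I,f}}{h^\beta_{I,e}}.
\]
If $e\ne f$, only vertices in $e\cap f$ contribute. They lie in the ranges of
both $\Phi_{I\setminus e}$ and $\Phi_{I\setminus f}$, so the term is at most
$x_{I,f}(g)x_{I,e}(h)$ in modulus. By \eqref{eq:x}, the sum of these terms is
$\lesssim\delta_0\norm g\norm h$. The terms with $e=f$ act on $K_{I'}$ as the
diagonal matrix $\sum_{e\notin I'}\E Y_{\alpha,e}Y_{\beta,e}$. By
\eqref{eq:mom}, this matrix is within $O(n^{-1+2\eta})$ of
$\one_{\alpha=\beta}$, since each row omits at most $\ell+1$ sites. This proves
the first bound.

Finally, expand $\ip{A_\alpha g}{G_\gamma A_\beta h}$ in the same way. For
$e\ne f$, split
$G_\gamma=G_\gamma^{I\setminus\{e,f\}}+N_{\gamma,e}+N_{\gamma,f}$. The first
part contributes at most $x_{I,f}(g)x_{I,e}(h)$. The vector
$N_{\gamma,e}h^\beta_{I,e}$ is supported on $e$, so the second part contributes
at most
\[
 \norm{\Phi_{I\setminus f}g^\alpha_{I,f}}\,\norm{Y_{\gamma,e}h^\beta_{I,e}}
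 \le x_{I,f}(g)x_{I,e}(h).
\]
The third part is symmetric. For $e=f$, the part $G_\gamma^{I\setminus e}$
obeys the same bound. The remaining terms act on $K_{I'}$ as
$\sum_{e\notin I'}\E Y_{\alpha,e}Y_{\gamma,e}Y_{\beta,e}$, which is within
$C\ell/n$ of
\[
 M=\sum_e\E Y_{\alpha,e}Y_{\gamma,e}Y_{\beta,e}.
\]
Hence $\norm{A_\alpha^*G_\gamma A_\beta-M}\lesssim\delta_0$. The entries of $M$
are $O(n^{-3/2})$ off the diagonal and $O(1/n)$ on it, so
$\norm M_\HS\le Cn^{-1/2}$. It follows that
$\norm{MA_\lambda}\le C\ell^{1/2}/n$. Since $\norm{A_\lambda}\le2$ by the first
bound, the proof is complete.
\end{proof}

\subsection{Passage to exact isometries}

\begin{proposition}\label{prop:real}
There is a Hilbert space containing $K_{\le\ell}$, with operators $S,G,R$
satisfying \eqref{eq:hyp}, such that the tuples $X,X^\circ$ of
Proposition~\ref{prop:stable} have the following properties.
\begin{enumerate}
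\item[(a)] $P(X)\chi_i=P(H)\chi_i$ for all $i$, whenever $\deg P\le\ell$.
\item[(b)] $U_w(X^\circ)\chi_i=S_w\chi_i$ for all $w$ and all $i\notin J$.
\item[(c)] On $K_{<\ell}$, $S_\alpha$ raises the level by one,
$\norm{S_\alpha-A_\alpha}\le\delta$, and
$\norm{E_{ii}S_\alpha}\le\delta^{1/2}$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Regard $A=(A_1,\dots,A_D)$ as a map from $K_{<\ell}^D$ to $K_{\le\ell}$. The
operator $A^*A$ preserves levels, and $\norm{A^*A-1}\lesssim\delta_0$. Define
$S=A(A^*A)^{-1/2}$ on $K_{<\ell}^D$. This map is isometric, and
$\norm{S-A}\lesssim\delta_0$.

For each nonempty word $w$, adjoin a copy $K^{(w)}$ of level $\ell$, and let
$K^{(\emptyset)}$ be level $\ell$ itself. Let $S_\alpha$ identify $K^{(w)}$
with $K^{(\alpha w)}$. The resulting tuple is a row isometry.

Put $\tilde A_\alpha=A_\alpha$ on $K_{<\ell}$ and $\tilde A_\alpha=S_\alpha$ on
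its orthogonal complement. Extend $G_\alpha$ and $R^0_\alpha$ by zero on the
added copies, and set
\[
 R_\alpha=R^0_\alpha+(\tilde A_\alpha-S_\alpha)+(\tilde A_\alpha-S_\alpha)^*.
\]
Lemma~\ref{lem:relations} and \eqref{eq:Gsmall} give \eqref{eq:hyp} and (c),
because $\delta/\delta_0=n^{\eta/2}$ absorbs all logarithms. On $K_{<\ell}$ we
have $X_\alpha=H_\alpha$, and this operator raises the level by at most one.
This proves (a). For $i\notin J$ we have $S_\alpha^*\chi_i=0$ and
$G_\alpha\chi_i=F_\alpha\chi_i=0$, so (b) follows from \eqref{eq:normal}.
\end{proof}

Let $P$ have $q\times q$ coefficients and degree at most $k$. By (a),
$\E\Tr(P^*P)^p(H)\le qn\norm{P(X)}^{2p}$ whenever $2pk\le\ell$. Markov's
inequality gives, for $b>\norm{P(X)}$,
\begin{equation}\label{eq:tail}
 \Prob\{\norm{P(H)}>b\}\le qn\bigl(\norm{P(X)}/b\bigr)^{2p},\qquad
 p=\lfloor\ell/(2k)\rfloor.
\end{equation}

\section{Universality below the cutoff}\label{sec:below}

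\begin{proof}[Proof of Theorem~\ref{thm:below}]
Take $\eta=\varepsilon/100$ and $k=\lfloor(4-\varepsilon)\log_Dn\rfloor$. Write
$P=P_n$ and $q=q_n$, and normalize $\norm{P(s)}=1$. Since
$\delta D^{k/4}\le n^{-19\varepsilon/100}$, Proposition~\ref{prop:stable}(ii)
and Lemma~\ref{lem:free}(iii) give
\begin{equation}\label{eq:close}
 \norm{P(X)-P(X^\circ)}\le n^{-\varepsilon/20},\qquad \norm{P(X^\circ)}\le1.
\end{equation}
By \eqref{eq:tail}, $\Prob\{\norm{P(H)}>1+t\}\to0$ for every $t>0$.

For the other assertions, let $p=\lceil\log n\rceil$, and let $Q$ be either $P$
or $(P^*P)^{2p}$. Then $\deg Q\le\ell$, and telescoping \eqref{eq:close} gives
$\norm{Q(X)-Q(X^\circ)}\lesssim n^{-\varepsilon/20}$. Write
$Q=\sum_wb_w\otimes U_w$, so that
$b_\emptyset=(\mathrm{id}\otimes\tau)Q(s)$. For a unit vector $x\in\C^q$ and
$i\notin J$, Proposition~\ref{prop:real}(b) gives
\[
 Q(X^\circ)(x\otimes\chi_i)=b_\emptyset x\otimes\chi_i
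 +\sum_\alpha(1\otimes S_\alpha)h_\alpha,
\]
where $h_\alpha\in\C^q\otimes K_{<\ell}$ and $\sum_\alpha\norm{h_\alpha}^2\le1$.
Apply $1\otimes E_{ii}$, and use parts (a) and (c) of that proposition. The
$i$-th diagonal block of $Q(H)$ then satisfies
\begin{equation}\label{eq:block}
 \bigl(\E|Q(H)_{ii}x-b_\emptyset x|^2\bigr)^{1/2}\lesssim n^{-\varepsilon/20}.
\end{equation}

Take $Q=P$ and average over $i$ and over an orthonormal basis of $\C^q$. The
indices in $J$ contribute at most $C|J|/n$ in $L^2$, because
$\norm{P(X)}\le2$. This proves convergence of the trace.

Now take $Q=(P^*P)^{2p}$. Lemma~\ref{lem:free}(ii), applied to $(P^*P)^p$,
gives
\[
 1\le(2pk+1)^3\Tr b_\emptyset\le q(2pk+1)^3\norm{b_\emptyset}.
\]
Thus $\norm{b_\emptyset}\ge n^{-o(1)}$. Choose $x$ with
$|b_\emptyset x|=\norm{b_\emptyset}$. By \eqref{eq:block}, with probability
tending to one,
\[
 \norm{P(H)}^{4p}=\norm{Q(H)}\ge\tfrac12\norm{b_\emptyset}\ge n^{-o(1)}.
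\]
Taking $4p$-th roots gives $\norm{P(H)}\ge1-o(1)$. Finally, \eqref{eq:good} has
probability tending to one, so the conditioning may be removed.
\end{proof}

\section{Failure above the cutoff}\label{sec:above}

The words in $\mathcal P_m$ are distinct nonempty palindromes. Its
self-adjointness and its vanishing free trace follow, and
Lemma~\ref{lem:free}(ii) gives the bound on its free norm. The last assertion
of Theorem~\ref{thm:above} follows from \eqref{eq:above} by letting $t_n$
decrease slowly enough. We must therefore show that the real random variable
\[
 Z=Z(H)=D^{-m}\Tr\mathcal P_m(H)
\]
is unlikely to be near zero. It is an \emph{average} of traces of single Wick
words. We can thus use Proposition~\ref{prop:stable}(i), which remains
effective beyond the cutoff.

\subsection{Adjoining one transpose}

Put $a_\beta=\E\xi^1\xi^\beta\in\R$. The variable
$\overline{\xi^1}-\sum_\beta a_\beta\xi^\beta$ is orthogonal to every
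$\xi^\beta$. If it is nonzero, normalize it and adjoin it as one more color,
with zero diagonal. The enlarged atom satisfies \eqref{eq:model}. In either
case, with Greek indices now running over all colors,
\begin{equation}\label{eq:a}
 \overline{\xi^1}=\sum_\beta a_\beta\xi^\beta,\qquad
 a_\beta=\E\xi^1\xi^\beta\in\R.
\end{equation}
The polynomial $\mathcal P_m$ still uses only the original $D$ colors.

Apply Section~\ref{sec:real} to this family with $\eta=1/100$, so that
$\delta=n^{-0.94}$. Put $k=2m+4=O(\log n)$. Linearity of the centering gives
$y^1_{ji}=\sum_\beta a_\beta y^\beta_{ij}$ for $i\ne j$.

\subsection{Estimates for single words}

By Proposition~\ref{prop:stable}(i), $\norm{U_w(X)}\le2(k+1)$ for $|w|\le k$.
There are $n^{O(1)}$ such words. Hence \eqref{eq:tail} shows that the event
\[
 \mathcal G=\{\norm{U_w(H)}\le4(k+1)\text{ for all }|w|\le k\}
\]
has probability at least $1-\exp(-n^{\eta/3})$. All the matrices and traces
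below are deterministically bounded by $\exp(C\log^2n)$. The complement of
$\mathcal G$ therefore contributes negligibly to their moments, and we work on
$\mathcal G$ when estimating expectations.

For $|w|\le3k$, Propositions~\ref{prop:stable}(i) and~\ref{prop:real} give
\begin{equation}\label{eq:column}
 \norm{U_w(H)\chi_i-S_w\chi_i}_K\lesssim\delta^{1/2}\quad(i\notin J),\qquad
 \norm{U_w(H)\chi_i}_K\lesssim1\quad(i\in J).
\end{equation}
Let $B$ be a product of at most three Wick polynomials of degree at most $k$.
By \eqref{eq:product}, it is a sum of $O(k^2)$ Wick polynomials. Using
\eqref{eq:column}, Proposition~\ref{prop:real}(c) and $|J|/n\le\delta$, we get
\begin{equation}\label{eq:diag}
 \frac1n\sum_i\E|B(H)_{ii}-\tau(B(s))|^2\lesssim\delta.
\end{equation}

Define the self-avoiding path sums
\[
 \Theta^{\beta\gamma\lambda}_{ij}=\sum_{i',j':\ i,i',j',j\ \text{distinct}}
 y^\beta_{ii'}y^\gamma_{i'j'}y^\lambda_{j'j},\qquad \Theta=\Theta^{111},
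\]
with zero diagonal. The entry $\Theta_{ij}$ does not depend on the atom at
$\{i,j\}$. Products over distinct sites are orthogonal unless they use the same
set of sites, and a set of three or four sites carries boundedly many walks.
We use this orthogonality repeatedly. For instance, it gives
$\E|\Theta_{ij}|^2\le C/n$.

The vector $A_\beta A_\gamma A_\lambda\chi_i$ is the sum over the walks from
$i$ that use three distinct sites. Only $O(n^2)$ of these repeat a vertex, and
each has second moment $O(n^{-3})$. So this vector is within $Cn^{-1/2}$ of
$\Theta^{\beta\gamma\lambda}\chi_i$ in $K$. By \eqref{eq:column} and
Proposition~\ref{prop:real}(c),
\begin{equation}\label{eq:Theta}
 \frac1n\E\norm{\Theta^{\beta\gamma\lambda}-U_{\beta\gamma\lambda}(H)}_\HS^2
 \lesssim\delta.
\end{equation}
Moreover, \eqref{eq:a} gives
$\Theta^\tp=\sum a_\beta a_\gamma a_\lambda\Theta^{\beta\gamma\lambda}$.

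\subsection{The effect of one atom}

The cyclic gradient of $Z$ is the tuple of polynomials
\[
 \Gamma_\alpha=D^{-m}\sum_{u\in[D]^m}\ \sum_{u1111\bar u=w'\alpha w''}
 U_{w''}U_{w'}.
\]
In \eqref{eq:product}, a term of $U_{w''}U_{w'}$ has length three only if $m$
letters are cancelled on each side. Then $\alpha$ is one of the four central
letters. Conversely, each central letter leaves the word $111$. Therefore
\begin{equation}\label{eq:grad}
 \tau\bigl(U_{\beta\gamma\lambda}(s)\Gamma_\alpha(s)\bigr)
 =4\cdot\one_{\alpha=\beta=\gamma=\lambda=1}.
\end{equation}
From now on $\Gamma_\alpha$ is evaluated at $H$. On $\mathcal G$ it has norm
$\lesssim1$.

\begin{lemma}\label{lem:taylor}
There are deterministic numbers $|c_{\alpha\beta}|\lesssim1$, and functions
$\omega_e\ge0$ of $H$ indexed by the off-diagonal sites, with the following
properties. On $\mathcal G$, for a Hermitian tuple $\Delta$ supported on
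$e$ with $|\Delta|:=\max_\alpha\norm{\Delta_\alpha}\le4n^{-\eta}$,
\[
 Z(H+\Delta)-Z(H)=\sum_\alpha\Tr\Gamma_\alpha\Delta_\alpha
 +\sum_{\alpha,\beta}c_{\alpha\beta}\Tr\Delta_\alpha\Delta_\beta+\rho,\qquad
 |\rho|\lesssim\omega_e|\Delta|^2+|\Delta|^3.
\]
Also $\omega_e\lesssim1$ on $\mathcal G$, and
$\E\one_{\mathcal G}\sum_e\omega_e^2\lesssim n^2\delta$.
\end{lemma}

\begin{proof}
Use \eqref{eq:expand}. Each term with $r\ge1$ has rank at most two. Those with
$r\ge3$ therefore contribute at most
$2\sum_{r\ge3}k^r(4k+4)^{r+1}|\Delta|^r\lesssim|\Delta|^3$.

The terms with $r=2$ form an average, over $u$, of at most $k^2$ expressions
$\Tr(B\Delta_\alpha B'\Delta_\beta)$. Here $B=U_{u_2}U_{u_0}$ and $B'=U_{u_1}$
are evaluated at $H$. Such an expression depends only on the $2\times2$
compressions of $B$ and $B'$ to $e$. Replace these by their free traces times
$I_2$; this defines $c_{\alpha\beta}$. Let $\omega_e$ be the corresponding
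average of sums of the norms of the replacement errors.

The diagonal entries of these errors are controlled by \eqref{eq:diag}. The
off-diagonal entries satisfy
$\sum_{i,j}|B_{ij}|^2\le n\norm B^2\lesssim n\le n^2\delta$, and likewise for
$B'$. The triangle inequality in $L^2$ completes the proof.
\end{proof}

\subsection{Anti-concentration}

For an off-diagonal site $e=\{i,j\}$, put
$\mathcal C_e=\Tr\Theta Y_{1,e}=\Theta_{ji}y^1_{ij}+\Theta_{ij}y^1_{ji}$, and let
$\mathcal C=\sum_e\mathcal C_e$. This real variable is the sum over the
self-avoiding four-cycles of $Y_1$. By orthogonality, $\E\mathcal C^2\le C$.

\begin{proposition}\label{prop:stein}
For every bounded $C^2$ function $\varphi$ with bounded derivatives,
\[
 \bigl|\E[\mathcal C\varphi(Z)]-4(1+a_1^4)\E\varphi'(Z)\bigr|
 \lesssim\delta^{1/2}\bigl(\norm{\varphi'}_\infty+\norm{\varphi''}_\infty\bigr).
\]
\end{proposition}

\begin{proof}
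Resample the atom at $e$. Write $Y'_{\alpha,e}$ for its new contribution,
$\Delta_e$ for the change in $H$, and $\mathcal C'_e,Z_e$ for the new values of
$\mathcal C_e,Z$. Let $\E'$ average over the new atom. The pairs
$(\mathcal C'_e,Z_e)$ and $(\mathcal C_e,Z)$ have the same law, and
$\E'\mathcal C'_e=0$. Hence
\begin{equation}\label{eq:stein}
 \E[\mathcal C\varphi(Z)]
 =\sum_e\E\bigl[\mathcal C'_e(\varphi(Z_e)-\varphi(Z))\bigr]
 =\E[\varphi'(Z)\Psi]
 +O\Bigl(\norm{\varphi''}_\infty\sum_e\E|\mathcal C'_e|(Z_e-Z)^2\Bigr),
\end{equation}
where $\Psi=\sum_e\E'[\mathcal C'_e(Z_e-Z)]$.

We first record two bounds. By \eqref{eq:mom},
\[
 \E'\bigl[|\mathcal C'_e||\Delta_e|^2\bigr]
 \le C|\Theta_{ij}|\bigl(n^{-3/2}+n^{-1/2}|y_{ij}|^2\bigr).
\]
Since $\Theta_{ij}$ and $y_{ij}$ are independent, the right side has second
moment $\lesssim n^{-4}$. For any nonnegative functions $\nu_e$ of $H$,
Cauchy--Schwarz and \eqref{eq:mom} then give
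\begin{equation}\label{eq:two}
 \sum_e\E\bigl[\nu_e|\mathcal C'_e||\Delta_e|^2\bigr]
 \lesssim\frac1n\Bigl(\E\sum_e\nu_e^2\Bigr)^{1/2},\qquad
 \sum_e\E|\mathcal C'_e||\Delta_e|^3\lesssim n^2n^{-1/2}n^{-2}=n^{-1/2}.
\end{equation}

Put $g_e=\sum_\alpha(|\Gamma_\alpha(i,j)|+|\Gamma_\alpha(j,i)|)$. On
$\mathcal G$ we have $g_e\lesssim1$ and $\sum_eg_e^2\lesssim n$.
Lemma~\ref{lem:taylor} gives
$(Z_e-Z)^2\lesssim g_e|\Delta_e|^2+|\Delta_e|^3$. By \eqref{eq:two}, the sum in
the error term of \eqref{eq:stein} is $\lesssim n^{-1/2}$.

It remains to prove that $\E|\Psi-4(1+a_1^4)|\lesssim\delta^{1/2}$. Insert the
three terms of Lemma~\ref{lem:taylor} into $\Psi$.

\emph{The remainder.} By \eqref{eq:two} with $\nu_e=\one_{\mathcal G}\omega_e$,
the term $\rho$ contributes $\lesssim\delta^{1/2}$ in $L^1$.

\emph{The quadratic term.} Expand $\Tr\Delta_\alpha\Delta_\beta$ using
$\Delta_{\alpha,e}=Y'_{\alpha,e}-Y_{\alpha,e}$, and apply $\E'$. The part
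containing no primed factor vanishes, since $\E'\mathcal C'_e=0$. The part with
two primed factors gives a linear combination of the $\Theta_{ij}$, with
deterministic coefficients $\lesssim n^{-3/2}$. The mixed parts give a linear
combination of the products $\Theta_{ij}y^\alpha_{ij}$ and
$\Theta_{ij}y^\alpha_{ji}$, with deterministic coefficients $\lesssim n^{-1}$.
These are sums over self-avoiding paths of length three and over four-cycles,
respectively. By orthogonality, both have $L^2$ norm $\lesssim n^{-1}$.

\emph{The linear term.} By \eqref{eq:mom}, the site $e=\{i,j\}$ contributes
\[
 \frac1n\Theta_{ji}\Bigl(\Gamma_1(i,j)+\sum_\alpha a_\alpha\Gamma_\alpha(j,i)\Bigr)
 +(i\leftrightarrow j)+O\bigl(\delta n^{-1}|\Theta_{ij}|g_e\bigr).
\]
The errors sum to $\lesssim\delta$ in $L^1$. Restoring the sites of $\Lambda$
costs $\lesssim|\Lambda|/n\le\delta$. We are left with
\[
 \tr(\Theta\Gamma_1)+\sum_\alpha a_\alpha\tr(\Theta^\tp\Gamma_\alpha).
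\]
Replace the path sums by Wick polynomials using \eqref{eq:Theta}. Then replace
the traces by free traces using \eqref{eq:diag}. Both steps cost
$\lesssim\delta^{1/2}$ in $L^1$. By \eqref{eq:grad}, the result is $4+4a_1^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
For $0<t\le1$, choose a smooth odd $\varphi$ such that $0\le\varphi'\le1$,
$\varphi'=1$ on $[-t,t]$, $\varphi'=0$ outside $[-2t,2t]$, and
$|\varphi''|\le2/t$. Then $|\varphi|\le2t$. Proposition~\ref{prop:stein} and
$\E|\mathcal C|\le C$ give
\[
 \Prob\{|Z|\le t\}\le\E\varphi'(Z)\le Ct+n^{-2/5}/t.
\]
Take $t=\max(t_n,n^{-1/5})$ and remove the conditioning. Since
$\tr\mathcal P_m(H)=D^mZ/n$, this proves \eqref{eq:above}.
\end{proof}

\section{Finite-separable profiles of growing rank}\label{sec:profile}

A companion can compress to a small block, where a single large entry exceeds
the norm of the surrounding noise. This is why the conclusion of
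Theorem~\ref{thm:below} does not extend to companions.

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Divide $[0,1]$ into $r=r_j=2^j$ equal intervals. Let $0\le\phi_a\le1$ be
continuous, supported in the $a$-th interval, and equal to one on its middle
third. The compression of $s_1$ by a free projection of trace $1/r$ has norm
$2r^{-1/2}$. The supports are essentially disjoint, so
$\norm{\sum_a\phi_a(\mathbf t)s_1\phi_a(\mathbf t)}\le2r^{-1/2}$.

Approximate the $\phi_a$ uniformly by real polynomials $f_a$, so closely that
$\tilde Q_j(t,x)=\sum_af_a(t)xf_a(t)$ satisfies
$\norm{\tilde Q_j(\mathbf t,s_1)}\le3r^{-1/2}$, and
$\sum_af_a(t)f_a(t')\ge1/2$ whenever $t,t'$ lie in the same middle third.

Choose an increasing sequence $(n_j)$ growing so fast that:
\begin{itemize}
\item $k_{n_j}\ge\max(r_j,\deg\tilde Q_j)$;
\item at least $n_j^2/(20r_j)$ pairs $i<i'$ have $i/n_j$ and $i'/n_j$ in the
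same middle third;
\item $\sum_jj^5/n_j<1/2$ and $\sum_jjr_j/n_j^2<1/2$.
\end{itemize}
For every $j$, place total mass $jr_j/n_j^2$ symmetrically on the two points
$\pm j^2(n_j/r_j)^{1/2}$. These masses contribute $\sum_jj^5/n_j$ to the second
moment and $\sum_jj^92^{-j}<\infty$ to the fourth. Place the remaining mass on
two symmetric points, chosen to make the variance one.

With probability at least $1-e^{-j/20}$, one of the pairs above carries an
entry of $W_{n_j}$ of modulus $j^2r_j^{-1/2}$. The corresponding entry of
$\tilde Q_j(T_{n_j},W_{n_j})$ then has modulus at least $j^2r_j^{-1/2}/2$. Set
$Q_j=j^{-1}r_j^{1/2}\tilde Q_j$. Its free norm is at most $3/j$, and its matrix
norm is at least $j/2$ on this event.
\end{proof}

\section{Consequences and scope}\label{sec:scope}

\subsection{Constants in quantitative strong convergence}

For $D$ independent GUE or GOE matrices and a scalar polynomial $P$ of degree
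$k$, the bound of \cite[Theorem~1.1]{CGvH} gives
\[
 \Prob\{\norm{P(H)}\ge2\norm{P(s)}\}\le\frac nc\,e^{-cn},\qquad c=c(k,D)>0.
\]
Take $P=\mathcal P_m$, $k=2m+4$ and $n=\lfloor D^{m/2}/m^2\rfloor$. By
Theorem~\ref{thm:above}, the left side tends to one as $m\to\infty$. This forces
$c\le3(\log n)/n$ for large $m$. Hence, for $D\ge2$ and all large even $k$,
every admissible constant satisfies
\[
 c(k,D)\le C_D\,k^3D^{-k/4}.
\]
An exponential loss in the degree is therefore unavoidable in that bound.

\subsection{The hypotheses}

The tail condition in \eqref{eq:model} cannot be weakened. If it fails, then
along a subsequence some $H_\alpha$ has an entry of modulus at least $3$ with
probability bounded away from zero. Thus $\norm{H_\alpha}$ does not converge to
$2$ in probability. This is the obstruction familiar from \cite{LY}.

The assumption $D\ge2$ makes the number of words grow exponentially, which is
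the source of the cutoff. The polynomials in Theorem~\ref{thm:below} must be
chosen independently of $H$; no uniformity over polynomials depending on the
sample is asserted.

\subsection{Directions beyond the one-type theorem}

Theorems~\ref{thm:below} and~\ref{thm:above} concern one endpoint type and
convergence in probability. We do not treat several types, or almost-sure
convergence for nested arrays. With several types, one must also account for
the rate at which the type proportions converge. Finally, the two theorems
identify the leading constant of the cutoff, but they do not determine the
width of the transition window.

{\footnotesize
\begin{thebibliography}{BKNPW26}

\bibitem[And13]{And} G.~W. Anderson. Convergence of the largest singular value
of a polynomial in independent Wigner matrices. \emph{Ann. Probab.} 41, 2013.

\bibitem[BKNPW26]{BKNPW} A.~S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac,
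L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock
spaces. arXiv:2610.01982.

\bibitem[BC17]{BC} S.~T. Belinschi and M. Capitaine. Spectral properties of
polynomials in independent Wigner and deterministic matrices.
\emph{J. Funct. Anal.} 273, 2017.

\bibitem[BoC23]{BoC} C. Bordenave and B. Collins. Norm of matrix-valued
polynomials in random unitaries and permutations. arXiv:2304.05714.

\bibitem[Bo\.z99]{Boz} M. Bo\.zejko. Ultracontractivity and strong Sobolev
inequality for $q$-Ornstein--Uhlenbeck semigroup ($-1<q<1$).
\emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.} 2, 1999.

\bibitem[BvH24]{BvH} T. Brailovskaya and R. van Handel. Universality and sharp
matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.

\bibitem[Buc99]{Buc} A. Buchholz. Norm of convolution by operator-valued
functions on free groups. \emph{Proc. Amer. Math. Soc.} 127, 1999.

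\bibitem[Cha08]{Cha} S. Chatterjee. A new method of normal approximation.
\emph{Ann. Probab.} 36, 2008.

\bibitem[CGTvH26]{CGTvH} C.-F. Chen, J. Garza-Vargas, J.~A. Tropp and
R. van Handel. A new approach to strong convergence. \emph{Ann. of Math.} 203,
2026.

\bibitem[CGvH24]{CGvH} C.-F. Chen, J. Garza-Vargas and R. van Handel. A new
approach to strong convergence II. The classical ensembles. arXiv:2412.00593.

\bibitem[Haa79]{Haa} U. Haagerup. An example of a non nuclear $C^*$-algebra,
which has the metric approximation property. \emph{Invent. Math.} 50, 1979.

\bibitem[HT05]{HT} U. Haagerup and S. Thorbj{\o}rnsen. A new application of
random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group.
\emph{Ann. of Math.} 162, 2005.

\bibitem[JSW94]{JSW} P.~E.~T. J{\o}rgensen, L.~M. Schmitt and R.~F. Werner.
$q$-canonical commutation relations and stability of the Cuntz algebra.
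\emph{Pacific J. Math.} 165, 1994.

\bibitem[LY14]{LY} J.~O. Lee and J. Yin. A necessary and sufficient condition
for edge universality of Wigner matrices. \emph{Duke Math. J.} 163, 2014.

\bibitem[MdlS24]{MS} M. Magee and M. de la Salle. Strong asymptotic freeness of
Haar unitaries in quasi-exponential dimensional representations.
arXiv:2409.03626.

\bibitem[Sch05]{Sch} H. Schultz. Non-commutative polynomials of independent
Gaussian random matrices. The real and symplectic cases.
\emph{Probab. Theory Related Fields} 131, 2005.

\bibitem[Shl26]{Shl} D. Shlyakhtenko. Failure of strong convergence of matrices
with fermionic entries. arXiv:2606.28648.

\bibitem[XZ26]{XZ} Y. Xiang and Z. Zhang. Fourth-moment strong universality for
finite-type transpose-correlated random matrices. arXiv preprint, September
2026.

\end{thebibliography}
}

\end{document}
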